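\documentclass{siamltex}

\usepackage{amsmath, amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\M}{\mathcal M}
\newcommand{\Mns}{\mathcal M_T^{\mathrm{ns}}}
\newcommand{\Mreg}{\mathcal M_T^{\mathrm{reg}}}

\title{Semialgebraic descriptions of nearly minimal degree for the general Markov model on phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributions arising from the $k$-state general Markov model on a tree form a semialgebraic set. Allman, Rhodes, and Taylor described the part that comes from nonsingular parameters, using polynomials whose degrees reach $k^2(2k+1)$. We describe a larger part, in which one transition matrix at every internal node may be singular provided that its rows are distinct. Our description has degree at most $k^2(k+2)$. On any binary tree with at least four leaves, every description has degree at least $k^2(k-1)$, so the optimal degree is $k^3+O(k^2)$. For nonsingular parameters we lower the degree to $2k^2$ and prove a lower bound of $k^2$, which is attained when the determinants of the pairwise marginals are bounded away from zero. The number of inequalities in the description of degree $2k^2$ is optimal up to a factor $1+O(1/k)$.
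\end{abstract}

\section{Introduction}

Evolutionary trees are commonly estimated by fitting a Markov process to aligned sequences. In the general Markov model GM($k$), each node of a tree carries a variable with $k$ states, with $k=4$ for DNA. Each edge carries an arbitrary stochastic matrix, and only the leaves are observed. The distribution at the leaves is polynomial in the parameters, so the distributions that a tree can produce are characterized by polynomial equations and inequalities.

The equations, known as phylogenetic invariants, have a long history \cite{CF87,AR03,AR08}. They cannot detect the sign of a parameter, however. This loss matters in applications, for instance when an internal edge is short \cite{CFG21}, and so inequalities are needed as well.

For $k=2$ the inequalities are well understood, through the work of Zwiernik and Smith \cite{ZS11}, Klaere and Liebscher \cite{KL12}, and Allman, Rhodes, Sturmfels, and Zwiernik \cite{ARSZ15}. With more hidden states there are complete answers for some related models, such as matrices of nonnegative rank three \cite{KRS15}. For arbitrary $k$ and arbitrary binary trees, the strongest explicit description we know is that of Allman, Rhodes, and Taylor \cite[Theorem 5.7]{ART}. It was revisited in \cite{GL16} and underlies the reconstruction method of \cite{SAQ}.

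That theorem requires every transition matrix to be invertible. Its inequalities are also large. For each internal edge it uses all principal minors of a $k^2\times k^2$ matrix, and after the cancellations noted in \cite{ART} their degrees still reach $k^2(2k+1)$. The authors leave singular parameters open for $k>2$, and raise the question of inequalities of lower degree.

\smallskip

Here we weaken the hypothesis, lower the degree, and show that the degree cannot be lowered much further. Call parameters \emph{regular} if at each internal node all states have positive probability, two of the three transition matrices leading away from the node are invertible, and the third has distinct rows. On an $n$-leaf tree this can allow $n-2$ matrices to have rank $2$. Our main result, Theorem \ref{thm:main}, describes the image of the regular stochastic parameters with polynomials of degree at most $k^2(k+2)$. Theorems \ref{thm:ns} and \ref{thm:delta} give descriptions of lower degree for nonsingular parameters. Together with the lower bounds of Theorems \ref{thm:low1} and \ref{thm:low2}, they give the following for every binary tree with $n\ge4$ leaves.

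\medskip
\begin{center}
\begin{tabular}{l|c|c}
stochastic parameters & degree necessary & degree sufficient\\ \hline
regular & $k^2(k-1)$ & $k^2(k+2)$\\
nonsingular & $k^2$ & $2k^2$\\
nonsingular, all $|\det P_{ij}|\ge\delta$ & $k^2$ & $k^2$
\end{tabular}
\end{center}
\medskip

\noindent Here the $P_{ij}$ are the two-leaf marginals and $0<\delta<k^{-k}$. For nonsingular DNA models the degree drops from $144$ to $32$. Apart from invariants, the description in the second row uses at most $(2n-3)(k^2+k+1)$ polynomials, and we show that $(2n-3)(k^2-k)$ are necessary. We do not describe the distributions that arise only from nonregular parameters.

Several ingredients come from earlier work. Commutation relations among slices appear in \cite{Str83,AR03}, and recovery of parameters from eigenvalues in \cite{Cha96}. At a single node, regularity is the classical uniqueness condition for three-way decompositions \cite{LRA93}. The plan of testing nodes and edges separately is from \cite{ART}, as is the use of a flattening incompatible with the tree to detect signs. Our contributions are the determinantal tests for internal edges, the description beyond the nonsingular case, and the lower bounds.

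\smallskip

Section \ref{sec:def} fixes notation, and \S\ref{sec:three} treats a single internal node. In \S\ref{sec:edges} we construct polynomials whose roots encode the parameters on an edge. These are assembled into descriptions for $n$-leaf trees in \S\ref{sec:n}. The lower bounds are proved in \S\ref{sec:low}.

\section{Definitions and Notations}\label{sec:def}

\subsection{The general Markov model}

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Let $T$ be a binary tree with $n\ge3$ leaves, directed away from an internal node $r$. It has $n-2$ internal nodes and $2n-3$ edges. \emph{Real parameters} $\theta$ consist of a row vector $\bpi\in\R^k$ with sum $1$ and, for each edge $e$, a real $k\times k$ matrix $M_e$ with row sums $1$. They are \emph{stochastic} if all entries are nonnegative, and \emph{positive} if all are positive. The tensor $\psi_T(\theta)$, with one index for each leaf, is obtained by summing
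\begin{equation}\label{eq:weight}
\bpi(x_r)\prod_{e=(v,w)}M_e(x_v,x_w)
\end{equation}
over the states $x_v\in[k]$ of the internal nodes. Following \cite{ART}, a \emph{distribution} is a real tensor whose entries sum to $1$, with no assumption on signs. We write $\M_T$ for the image of the stochastic parameters.

Put $\bpi^r=\bpi$, and for $e=(v,w)$ put $\bpi^w=\bpi^vM_e$ and $C_e=\dg(\bpi^v)M_e$. We say that $\theta$ has \emph{positive marginals} if $\bpi^v$ is positive at every internal node. In that case \eqref{eq:weight} equals
$$\prod_{e=(v,w)}C_e(x_v,x_w)\Big/\prod_{v\text{ internal}}\bpi^v(x_v)^2 ,$$
so any internal node may serve as the root, with $C_e$ transposed when $e$ is reversed. For an internal node $v$ and an edge $e$ directed from $v$ to a neighbor $w$, we write $M_{v\to w}=\dg(\bpi^v)^{-1}C_e$. Parameters with positive marginals are stochastic exactly when all $C_e$ are nonnegative, and positive exactly when all $C_e$ are positive.

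\subsection{Semialgebraic descriptions}

A \emph{description} of a set $\mathcal S$ of distributions is a finite Boolean combination of sign conditions on real polynomials that holds for a distribution $P$ exactly when $P\in\mathcal S$. Its \emph{degree} is the largest degree of these polynomials. Its \emph{size} is the number of them that are not invariants, where $g$ is an \emph{invariant} if $g\circ\psi_T$ vanishes identically.

Call a nonzero polynomial in $t$ \emph{coherent} if its nonzero coefficients all have the same sign. A coherent polynomial has no positive root, which gives the following.

\begin{lemma}\label{lem:coh}
Let $c\ne0$ and $\lambda_1,\dots,\lambda_m$ be real. Then $c\prod_a(t+\lambda_a)$ is coherent if, and only if, all $\lambda_a\ge0$. It is coherent with nonzero constant term if, and only if, all $\lambda_a>0$.
\end{lemma}

When the coefficients of a polynomial in $t$ depend on $P$, our degree bounds refer to their degrees in the entries of $P$.

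\subsection{Nonsingular and regular parameters}

Stochastic parameters are \emph{nonsingular} if $\bpi$ is positive and every $M_e$ is invertible \cite{ART}. Their image is denoted $\Mns$.

\begin{definition}
Real parameters are \emph{regular} if they have positive marginals and, at every internal node $v$, two of the three matrices $M_{v\to w}$ are invertible and the third has pairwise distinct rows. The image of the regular stochastic parameters is denoted $\Mreg$.
\end{definition}

Thus $\Mns\subseteq\Mreg\subseteq\M_T$, and the first two sets agree when $k=2$. For $k\ge3$, consider the stochastic parameters with $\bpi$ positive. The singular ones form a set of codimension $1$. A failure of regularity requires either two singular matrices, or a single $M_e$ with a zero column, two equal rows, or two proportional columns. Each of these conditions has codimension at least $2$.

\subsection{Marginals, slices, and flattenings}

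For leaves $i,j,x$, let $\mathbf p_i$ be the marginal of $P$ at $i$, written as a column, and let $P_{ij}$ be the marginal at $i,j$, with rows indexed by $i$. Let $P_{ij}^{x,s}$ be the slice of the marginal at $i,j,x$ in which $x$ has state $s$. The matrix $\Flat_{A|B}(P)$ contains the marginal at $A\cup B$, with rows indexed by the joint states of $A$ and columns by those of $B$. For the split defined by an edge $e$ we write $\Flat_e(P)$.

An internal node $v$ divides the leaves into three \emph{branches}. Suppose $P=\psi_T(\theta)$ where $\theta$ has positive marginals. Write $\pi_a=\bpi^v(a)$ and $D=\dg(\bpi^v)$. Rooting at $v$ gives
\begin{equation}\label{eq:node}
P=\sum_{a=1}^k\pi_a\,\alpha_a\otimes\beta_a\otimes\gamma_a ,
\end{equation}
where $\alpha_a,\beta_a,\gamma_a$ are distributions on the three branches. Let $U_x$ be the product of the transition matrices along the path from $v$ to a leaf $x$. For $i,j,x$ in different branches,
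\begin{equation}\label{eq:slices}
P_{ij}=U_i^TDU_j,\qquad P_{ij}^{x,s}=U_i^TD\dg(U_x\mathbf e_s)U_j .
\end{equation}
For an internal edge $e=(v,w)$ we use primes for the corresponding objects at $w$. If $\alpha,\beta$ and $\alpha',\beta'$ belong to the branches not reached through $e$, then
\begin{equation}\label{eq:edge}
P=\sum_{a,b}C_e(a,b)\,\alpha_a\otimes\beta_a\otimes\alpha'_b\otimes\beta'_b .
\end{equation}
In particular, the $(k+1)\times(k+1)$ minors of $\Flat_e(P)$ vanish. These minors are the \emph{edge invariants} \cite{AR08}.

\section{GM($k$) on $3$-leaf trees}\label{sec:three}

Let $Q$ be a $k\times k\times m$ distribution with slices $N_1,\dots,N_m$ in its third index, and put $N=\sum_cN_c$. A \emph{decomposition} of a three-way distribution is an expression of the form \eqref{eq:node} in which all $\pi_a>0$ and all vectors are real with sum $1$. In this section we give conditions for a decomposition to exist. The signs of the vectors are left to \S\ref{sec:edges}.

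\begin{lemma}\label{lem:alg}
Suppose $N$ is invertible, and all $N^{-1}N_c$ lie in a $k$-dimensional commutative algebra $\mathcal A$ of real matrices containing $I$. Suppose that $\varphi(A)=\ones^TNA\ones$ satisfies $\varphi(A^2)>0$ for all nonzero $A\in\mathcal A$. Then $Q$ has a decomposition in which the $\alpha_a$ are linearly independent, as are the $\beta_a$.
\end{lemma}

\begin{proof}
The multiplication operators of $\mathcal A$ commute and are self-adjoint for the inner product $\varphi(AB)$. They are therefore simultaneously diagonalizable, and $\mathcal A\cong\R^k$ as an algebra. Let $E_1,\dots,E_k$ be its primitive idempotents. These are nonzero $k\times k$ matrices with sum $I$ and pairwise products zero, so each has rank $1$. Since $\pi_a:=\varphi(E_a)=\varphi(E_a^2)>0$, we may write $NE_a=\pi_a\alpha_a\beta_a^T$, where $\alpha_a$ and $\beta_a$ have sum $1$.

Now expand $N^{-1}N_c=\sum_a\gamma_a(c)E_a$. Summing over $c$ shows that $\gamma_a$ has sum $1$, and multiplying by $N$ gives the decomposition. Independence holds because $N=\sum_a\pi_a\alpha_a\beta_a^T$ is invertible.
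\qquad\end{proof}

\begin{proposition}\label{prop:ns3}
Let $m=k$. Then $Q$ has a decomposition in which each of the three families is linearly independent if, and only if,
\begin{romannum}
\item $N_c\adj(N)N_d=N_d\adj(N)N_c$ for all $c,d$, and
\item all $k+1$ coefficients of $\det(Q_{12}+tQ_{13}Q_{32})$ are nonzero and have the same sign.
\end{romannum}
These conditions have degree at most $2k$.
\end{proposition}

\begin{proof}
If $N=Q_{12}$ is invertible, the polynomial in (ii) is $\det N\det(I+tG)$, where $G=Q_{32}N^{-1}Q_{13}$. Given a decomposition as stated, \eqref{eq:slices} yields (i) and $G=U_3^TDU_3$. This matrix is positive definite, so (ii) holds.

Conversely, (ii) makes $N$ invertible, and by (i) the matrices $X_c=N^{-1}N_c$ commute. Their sum is $I$. Let $\mathcal A$ be the algebra they generate. We have
$$G(c,d)=(\ones^TNX_c)(X_d\ones)=\varphi(X_cX_d).$$
Thus $G$ is symmetric, and by (ii) it is positive definite. The same formula then shows that the vectors $X_d\ones$ form a basis of $\R^k$.

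If $A\in\mathcal A$ and $A\ones=0$, then $AX_d\ones=X_dA\ones=0$ for all $d$, so $A=0$. Hence $\mathcal A$ has dimension $k$, with basis $X_1,\dots,X_k$, and Lemma \ref{lem:alg} applies. The third family is independent because $Q_{13}$ is invertible.
\qquad\end{proof}

\smallskip
\emph{Remark.} The matrix $G$ is the one used in \cite[Theorem 3.6]{ART}. The proof shows that its positive definiteness makes the hyperdeterminant analogs of \cite{AJRS13} unnecessary in that theorem.

\smallskip
If the third family is dependent, the matrices $X_c$ span too small a space. We then use powers of a single matrix, as in the classical Hankel criterion for moment sequences. Given $f\in\R^m$, put
\begin{equation}\label{eq:hankel}
N_f=\sum_cf(c)N_c,\qquad X=\adj(N)N_f,\qquad H=\big(\ones^TNX^{p+q}\ones\big)_{0\le p,q\le k-1}.
\end{equation}

\begin{proposition}\label{prop:reg3}
The distribution $Q$ has a decomposition in which the $\alpha_a$ are linearly independent, the $\beta_a$ are linearly independent, and the numbers $z_a=f^T\gamma_a$ are distinct if, and only if,
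\begin{romannum}
\item $\det N\ne0$ and $N_c\adj(N)N_f=N_f\adj(N)N_c$ for all $c$, and
\item the leading principal minors of $H$ are positive.
\end{romannum}
In that case every decomposition of $Q$ has these properties. The conditions have degree at most $k^2(k-1)+k$.
\end{proposition}

\begin{proof}
Consider any decomposition, and let $U_1,U_2$ have rows $\alpha_a,\beta_a$. These matrices are both invertible exactly when $\det N\neq0$. If so, the equations in (i) hold, and
\begin{equation}\label{eq:vand}
X=\det(N)\,U_2^{-1}\dg(z_a)U_2,\qquad H=V^TDV,\qquad V=\big((z_a\det N)^p\big)_{a,p}.
\end{equation}
Since $V$ is a Vandermonde matrix, (ii) holds exactly when the $z_a$ are distinct.

It remains to show that (i) and (ii) produce a decomposition. By (ii), $H$ is positive definite. So $\varphi(h(X)^2)>0$ for every nonzero polynomial $h$ of degree less than $k$. With the Cayley--Hamilton theorem, this shows that $\mathcal A=\R[X]$ has dimension $k$ and satisfies the positivity hypothesis of Lemma \ref{lem:alg}. As the minimal polynomial of $X$ has degree $k$, every matrix commuting with $X$ lies in $\mathcal A$. By (i) this includes all $N^{-1}N_c$, so the lemma applies.

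The degree bound follows since $H(p,q)$ has degree $1+k(p+q)$.
\qquad\end{proof}

\section{Inequalities for edges via matrix pencils}\label{sec:edges}

We next attach to each edge $e$ polynomials in $t$ whose roots are negative multiples of the entries of $C_e$. The definitions in this section make sense for any distribution $P$. In the lemma and propositions we assume that $P=\psi_T(\theta)$, where $\theta$ is real with positive marginals.

\subsection{Frames}

A \emph{frame} at an internal node $v$ is a tuple $(i,j,l,\xi)$, where $i,j,l$ are leaves in the three different branches and $\xi\in[k^3]$. It determines a three-way marginal $Q$ of $P$, whose indices are the state of $i$, the state of $j$, and the joint state $c$ of the whole branch containing $l$. The frame is \emph{admissible} if $Q$ satisfies (i) and (ii) of Proposition \ref{prop:reg3} with $f(c)=\xi^{c_l-1}$. Thus
$$N=P_{ij},\qquad N_f=\sum_s\xi^{s-1}P_{ij}^{l,s}.$$
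By that proposition, a frame is admissible for $\psi_T(\theta)$ exactly when $U_i$ and $U_j$ are invertible and the numbers
$$z_a=\sum_sU_l(a,s)\xi^{s-1},\qquad a\in[k],$$
are distinct.

\begin{definition}
A \emph{test} for an edge $e$ is one of the following.
\begin{remunerate}
\item[(a)] If $e$ joins $v$ to a leaf $x$: an admissible frame at $v$ with $j\ne x$.
\item[(b)] If $e=(v,w)$ is internal: admissible frames at $v$ and $w$ such that the paths from $v$ to $l$ and from $w$ to $l'$ both use $e$.
\item[(c)] If $e=(v,w)$ is internal: admissible frames at $v$ and $w$ such that the paths from $v$ to $j$ and from $w$ to $j'$ both use $e$.
\end{remunerate}
\end{definition}

\begin{lemma}\label{lem:frames}
If $\theta$ is regular, then every edge has a test. If every internal node has an admissible frame, then $\theta$ is regular.
\end{lemma}

\begin{proof}
Let $\theta$ be regular. A path entering an internal node can always be continued along an edge with invertible matrix. So the branch at $v$ through a neighbor $w$ contains a leaf $x$ for which $U_x$ is $M_{v\to w}$ times an invertible matrix. Choose such leaves $i,j$ in any two branches with $M_{v\to w}$ invertible, and such a leaf $l$ in the third branch. Then $U_i,U_j$ are invertible and $U_l$ has distinct rows. For $a\ne b$, the difference $z_a-z_b$ is a nonzero polynomial in $\xi$ of degree less than $k$. At most $(k-1)\binom k2<k^3$ values of $\xi$ are therefore excluded, and some frame $(i,j,l,\xi)$ is admissible.

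Interchanging $i$ and $j$ if necessary gives a test of type (a) for each pendant edge. If $e$ is internal and $C_e$ is singular, these frames give a test of type (b). If $C_e$ is invertible, we may take $j$ and $j'$ in the branches through $e$, which gives type (c).

For the second claim, note that $M_{v\to w}$ is the first factor of $U_x$. It is invertible if $U_x$ is, and it has distinct rows if $U_x$ does.
\qquad\end{proof}

\subsection{Pendant edges}

For a test of type (a), take $X$ and $H$ from \eqref{eq:hankel}. For $s\in[k]$ define
$$H_s=\big(\mathbf e_s^TP_{xj}X^{p+q}\ones\big)_{0\le p,q\le k-1},\qquad J_{e,s}(t)=\det(H_s+tH).$$

\begin{proposition}\label{prop:J}
We have $J_{e,s}(t)=\det H\prod_a\big(t+M_{v\to x}(a,s)\big)$, with $\det H\neq0$. The coefficients have degree at most $k^2(k-1)+k$.
\end{proposition}

\begin{proof}
Equations \eqref{eq:slices} and \eqref{eq:vand} give $H_s=V^TD\dg(U_x\mathbf e_s)V$, and $U_x=M_{v\to x}$. The entries of $H_s$ have the same degrees as those of $H$.
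\qquad\end{proof}

\subsection{Internal edges}

Let $e=(v,w)$ be internal. Choose leaves $i,j$ from the two branches at $v$ not reached through $e$, and likewise $i',j'$ at $w$. Define
$$F_e(t)=\det\big(\Flat_{ii'|jj'}(P)+t\,P_{ij}\otimes P_{i'j'}\big).$$
This is the polynomial attached to a test of type (b).

\begin{proposition}\label{prop:F}
Put $\lambda_{ab}=C_e(a,b)/(\pi_a\pi'_b)$. Then
$$F_e(t)=(\det P_{ij}\det P_{i'j'})^k\prod_{a,b}(t+\lambda_{ab}).$$
The coefficients have degree at most $2k^2$.
\end{proposition}

\begin{proof}
Let $A=U_i\otimes U'_{i'}$, $B=U_j\otimes U'_{j'}$, and $\Lambda=\dg(\lambda_{ab})$. By \eqref{eq:edge} and \eqref{eq:slices},
\begin{equation}\label{eq:kron}
\Flat_{ii'|jj'}(P)=A^T(D\otimes D')\Lambda B,\qquad P_{ij}\otimes P_{i'j'}=A^T(D\otimes D')B .
\end{equation}
This gives the formula. The coefficient of $t^h$ has degree $k^2+h$.
\qquad\end{proof}

\smallskip
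\emph{Remark.} The first identity in \eqref{eq:kron} is from \cite{AR06}, and the two matrices are compared through their nuclear norms in \cite{IPS13}. In \cite{ART} the flattening is transformed into a symmetric matrix, which raises the degree of each entry to order $k$. The pencil avoids that step.

\smallskip
If an edge adjacent to $e$ has a singular matrix, then $F_e$ vanishes identically. Tests of type (c) cover this case. In such a test the leaves $i,l$ lie on the side of $v$, and $i',l'$ lie on the side of $w$. For $h,h'\in\R^k$, let $S(h,h')$ be the $k\times k$ matrix obtained from the marginal at $i,i',l,l'$ by contracting index $l$ with $h$ and index $l'$ with $h'$. For $\tau,\sigma\in[k]$ put $h_\tau=(\xi^{s-1}-\tau)_s$, $h'_\sigma=((\xi')^{s-1}-\sigma)_s$, and
$$B_{\tau\sigma}=\begin{pmatrix}S(h_\tau,h'_\sigma)&S(h_\tau,\ones)\\ S(\ones,h'_\sigma)&S(\ones,\ones)\end{pmatrix}.$$
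This $2k\times 2k$ matrix is linear in $P$.

For $p,q,p',q'\in[k]$, let $\mu_{\tau\sigma}(p,q;p',q')$ be the following $k\times k$ minor of $B_{\tau\sigma}$. Its ordered list of rows is $(1,\dots,k)$ with $q$ replaced by $k+p$, and its ordered list of columns is $(1,\dots,k)$ with $q'$ replaced by $k+p'$. Put $R=P_{ii'}+t\,\mathbf p_i\mathbf p_{i'}^T$, and define
$$W_{\tau\sigma}(p,p')=\sum_{q,q'}\mu_{\tau\sigma}(p,q;p',q')\,R(q,q'),\qquad K_e(t)=\det\big(W_{\tau\sigma}(p,p')\big).$$
The last matrix is $k^2\times k^2$, with rows indexed by $(p,p')$ and columns by $(\tau,\sigma)$.

\begin{proposition}\label{prop:K}
For a test of type (c), $K_e(t)$ is a nonzero scalar multiple of $\prod_{a,b}(t+\lambda_{ab})$. The coefficients have degree at most $k^2(k+2)$.
\end{proposition}

\begin{proof}
Write $U=U_i$, $U'=U'_{i'}$, $Z_\tau=\dg(z_a-\tau)$, and $Z'_\sigma=\dg(z'_b-\sigma)$. Admissibility makes $U$, $U'$, and $U_j$ invertible. The path to $j$ begins with $e$, so $C_e$ is invertible as well. Hence $P_{ii'}=U^TC_eU'$ is invertible. By \eqref{eq:edge},
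$$B_{\tau\sigma}=\begin{pmatrix}U^TZ_\tau\\ U^T\end{pmatrix}C_e\begin{pmatrix}Z'_\sigma U'&U'\end{pmatrix}.$$
Every $k\times k$ minor of this matrix is a product of three determinants. Applying Cramer's rule to the outer two gives
$$\mu_{\tau\sigma}(p,q;p',q')=\big[U^T\adj(U^TZ_\tau)\big](p,q)\cdot\det C_e\cdot\big[\adj(Z'_\sigma U')U'\big](q',p').$$
Also $R=U^TYU'$, where $Y(a,b)=\pi_a\pi'_b(t+\lambda_{ab})$. Since the adjugate reverses products,
$$W_{\tau\sigma}=\det(P_{ii'})\;U^T\adj(Z_\tau)\,Y\adj(Z'_\sigma)\,U'.$$

Let $\Gamma(a,\tau)=\prod_{c\ne a}(z_c-\tau)$ be the $a$th diagonal entry of $\adj(Z_\tau)$, and define $\Gamma'$ in the same way. The matrix whose determinant is $K_e$ is then
$$\det(P_{ii'})\,(U\otimes U')^T\dg\big(Y(a,b)\big)\,(\Gamma\otimes\Gamma').$$
As the $z_a$ are distinct, the polynomials $\Gamma(a,\cdot)$ form a basis for the polynomials of degree less than $k$. Their values at $\tau=1,\dots,k$ therefore form an invertible matrix. The same holds for $\Gamma'$, which proves the first claim.

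Each $\mu_{\tau\sigma}$ has degree $k$, and the entries of $R$ have degree at most $2$. So $K_e$ is a determinant of order $k^2$ whose entries have degree at most $k+2$.
\qquad\end{proof}

\smallskip
\emph{Remark.} Computing the adjugates at $v$ and at $w$ separately would give entries of degree about $2k$. A single minor of $B_{\tau\sigma}$ supplies both, and this is what lets the leading term match the lower bound in Theorem \ref{thm:low2}.

\section{GM($k$) on $n$-leaf trees}\label{sec:n}

We first lift decompositions from marginals to $P$, and then join the decompositions at different nodes. This replaces \cite[Proposition 5.5]{ART}, which concerns nonsingular parameters only.

\begin{lemma}\label{lem:lift}
Let $P$ be a distribution on which the edge invariants vanish, and let $A$ be a branch at an internal node. Suppose $\det P_{ij}\ne0$ for some $i\in A$ and $j\notin A$. Let $\Sigma:\R^{[k]^A}\to\R^k$ be marginalization onto $i$. Then there is an injective linear map $L:\R^k\to\R^{[k]^A}$, preserving sums of entries, such that applying $L\Sigma$ to the indices in $A$ leaves $P$ unchanged.
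\end{lemma}

\begin{proof}
The column space of $\Flat_{A|A^c}(P)$ has dimension at most $k$. Its image under $\Sigma$ contains the columns of $P_{ij}$, and so is $\R^k$. Thus $\Sigma$ restricts to an isomorphism on this space, and we take $L$ to be its inverse.
\qquad\end{proof}

\begin{proposition}\label{prop:glue}
Suppose that at every internal node $v$ the distribution $P$ has a decomposition \eqref{eq:node} in which at least two of the three families are linearly independent. Then $P=\psi_T(\theta)$ for real parameters $\theta$ with positive marginals.
\end{proposition}

\begin{proof}
Let $e=(v,w)$ be directed away from the root. Name the families at $v$ so that $\gamma$ belongs to the branch through $e$. If $w$ is a leaf, let $M_e$ have rows $\gamma_a$.

Otherwise name the families at $w$ so that $\gamma'$ belongs to the branch through $e$. One of the families $\alpha,\beta$ is independent, and the other consists of nonzero vectors. So the $\alpha_a\otimes\beta_a$ are independent, and the row space of $\Flat_e(P)$ is spanned by the $\gamma_a$. By the decomposition at $w$, this space lies in the span of the $\alpha'_b\otimes\beta'_b$, which are likewise independent. There is thus a unique matrix $M_e$ with
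\begin{equation}\label{eq:rec}
\gamma_a=\sum_bM_e(a,b)\,\alpha'_b\otimes\beta'_b .
\end{equation}
Summing entries shows that its rows have sum $1$. Marginalizing over the leaves on the side of $v$ gives $\sum_a\pi_a\gamma_a=\sum_b\pi'_b\,\alpha'_b\otimes\beta'_b$, and hence $\pi'_b=\sum_a\pi_aM_e(a,b)$.

Take the weights at the root as $\bpi$. The marginals of the resulting parameters are the given positive weights. Substituting \eqref{eq:rec} repeatedly into the decomposition at the root shows that $P=\psi_T(\theta)$.
\qquad\end{proof}

\smallskip
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $T$ be a binary tree with $n\ge3$ leaves. A distribution $P$ arises from regular stochastic parameters for GM($k$) on $T$ if, and only if,
\begin{romannum}
\item the edge invariants vanish at $P$, and
\item every edge has a test whose polynomials are coherent. These are $J_{e,1},\dots,J_{e,k}$ for type (a), $F_e$ for type (b), and $K_e$ for type (c).
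\end{romannum}
This is a description of $\Mreg$ of degree at most $k^2(k+2)$. Requiring nonzero constant terms in (ii) describes the image of the positive regular parameters.
\end{theorem}

\begin{proof}
If $P\in\Mreg$, then (i) follows from \eqref{eq:edge}. Tests exist by Lemma \ref{lem:frames}, and their polynomials are coherent by Propositions \ref{prop:J}, \ref{prop:F}, and \ref{prop:K}.

Conversely, assume (i) and (ii). Then every internal node has an admissible frame $(i,j,l,\xi)$. Proposition \ref{prop:reg3} decomposes the associated marginal, with independent families at $i$ and $j$. Applying Lemma \ref{lem:lift} to the branches containing $i$ and $j$ gives a decomposition of $P$ with two independent families. By Proposition \ref{prop:glue}, $P=\psi_T(\theta)$ for real parameters with positive marginals, and these are regular by Lemma \ref{lem:frames}.

The three propositions of \S\ref{sec:edges} now apply to $\theta$. By Lemma \ref{lem:coh}, condition (ii) says that every $C_e$ is nonnegative. The constant terms are all nonzero exactly when every $C_e$ is positive.

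There are finitely many frames, so the conditions form a finite Boolean combination. The edge invariants have degree $k+1$, and the other degrees were bounded in Propositions \ref{prop:reg3}, \ref{prop:J}, \ref{prop:F}, and \ref{prop:K}.
\qquad\end{proof}

\begin{corollary}\label{cor:out}
If $\theta$ is real and regular but not stochastic, then $\psi_T(\theta)\notin\M_T$.
\end{corollary}

\begin{proof}
Every edge has a test for $P=\psi_T(\theta)$, and one of the resulting polynomials is not coherent. Suppose $P$ also arose from stochastic parameters $\tilde\theta$. For an admissible frame at $v$, the matrix $P_{ij}$ has rank $k$. Since $i$ and $j$ are conditionally independent given $v$, all states of $v$ have positive probability under $\tilde\theta$. So \S\ref{sec:edges} applies to $\tilde\theta$ and makes all the polynomials coherent, a contradiction.
\qquad\end{proof}

\smallskip
For nonsingular parameters, neither $K_e$ nor a search through frames is needed. Fix at each internal node $v$ a \emph{triple} of leaves, one from each branch. Define $F_e$ using leaves from the triples at the ends of $e$. If the triple at $v$ is $\{i,j,x\}$, put
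$$L_{v,x,s}(t)=\det(P_{ij}^{x,s}+tP_{ij}),\qquad s\in[k].$$
For parameters with positive marginals, \eqref{eq:slices} gives
\begin{equation}\label{eq:L}
L_{v,x,s}(t)=\det P_{ij}\prod_a\big(t+U_x(a,s)\big).
\end{equation}
Up to scaling and the sign of $t$, this is the characteristic polynomial used in \cite[\S4]{ART}.

\begin{theorem}\label{thm:ns}
A distribution $P$ arises from nonsingular stochastic parameters for GM($k$) on $T$ if, and only if,
\begin{romannum}
\item the edge invariants vanish at $P$;
\item the marginal at each of the $n-2$ triples satisfies the conditions of Proposition \ref{prop:ns3};
\item $F_e$ is coherent for each internal edge $e$, and $L_{v,x,s}$ is coherent for each pendant edge $(v,x)$ and each $s\in[k]$.
\end{romannum}
This description has degree at most $2k^2$ and size at most $(2n-3)(k^2+k+1)$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:edge}, \eqref{eq:L}, and Propositions \ref{prop:ns3} and \ref{prop:F}.

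Conversely, (ii) gives a decomposition of each triple marginal, and the three pairwise marginals of each triple are invertible. Lemma \ref{lem:lift}, applied to all three branches, and Proposition \ref{prop:glue} yield real parameters with positive marginals. By \eqref{eq:slices}, $U_x$ is invertible for each leaf $x$ of each triple, so every $M_e$ is invertible. By \eqref{eq:L}, Proposition \ref{prop:F}, and Lemma \ref{lem:coh}, condition (iii) makes the parameters stochastic.

Apart from invariants, each internal node contributes $k+1$ polynomials. Each edge contributes at most $k^2+1$, since the $k$ polynomials of a pendant edge share their leading coefficient. Finally, $(n-2)(k+1)\le(2n-3)k$.
\qquad\end{proof}

\smallskip
\emph{Remark.} This description can be written without disjunctions. Multiply the coefficients in Proposition \ref{prop:ns3}(ii) by the constant term and require positivity. Multiply those of $L_{v,x,s}$ by $\det P_{ij}$, and, when $k$ is odd, those of $F_e$ by $\det P_{ij}\det P_{i'j'}$. Then (iii) becomes nonnegativity of all coefficients, and the degree is at most $2k^2+2k$.

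\smallskip
The degree of $F_e$ exceeds $k^2$ only because $P_{ij}\otimes P_{i'j'}$ is quadratic in $P$. Away from singular parameters we can replace one factor by a nearby constant matrix. The next lemma shows that the criterion remains exact.

\begin{lemma}\label{lem:pert}
Let $\Lambda$ and $E$ be real $m\times m$ matrices, $m\ge2$, with $\Lambda$ diagonal and $\|E-I\|<1/m$ in the operator norm. Then $\det(\Lambda+tE)$ is coherent if, and only if, $\Lambda$ is nonnegative.
\end{lemma}

\begin{proof}
Each principal submatrix of $E$ is at distance less than $1$ from the identity, so it has positive determinant. If $\Lambda$ is nonnegative, expanding in its diagonal entries shows that $\det(\Lambda+tE)$ is coherent.

Suppose instead that $\Lambda$ has a negative entry. Let
$$\Omega=\{t\in\mathbb C: r_0<|t|<r_1,\ |\arg t|<\pi/(2m)\},$$
where $0<2r_0<|\lambda|$ for each negative entry $\lambda$, and $r_1>2\|\Lambda\|$. On the boundary of $\Omega$, every diagonal entry $\lambda$ satisfies $|t+\lambda|\ge|t|/m$. On the rays this holds because $\sin(\pi/(2m))\ge1/m$. On the inner arc $|t+\lambda|\ge|t|$, and on the outer arc $|t+\lambda|\ge|t|/2$.

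Thus $\|t(\Lambda+tI)^{-1}(E-I)\|<1$ on the boundary, and $\det(\Lambda+tI+st(E-I))$ has no zero there for $0\le s\le1$. At $s=0$ it has a zero in $\Omega$, so by the argument principle it has one at $s=1$. But a coherent polynomial of degree at most $m$ has no zero in $\Omega$, since $1,t,\dots,t^m$ all have positive real part there.
\qquad\end{proof}

\begin{theorem}\label{thm:delta}
For every $\delta>0$, the set
$$\M_T^\delta=\{P\in\Mns: |\det P_{ij}|\ge\delta\text{ for all leaves }i\ne j\}$$
has a description of degree at most $k^2$.
\end{theorem}

\begin{proof}
Impose the inequalities $|\det P_{ij}|\ge\delta$, conditions (i) and (ii) of Theorem \ref{thm:ns}, and coherence of $L_{v,x,s}$ for all three leaves $x$ of every triple and all $s$. These conditions are necessary and have degree at most $2k\le k^2$. As before, they yield real parameters with positive marginals and invertible matrices. By \eqref{eq:L}, every $U_x$ belonging to a triple is stochastic. Only the internal edges remain to be checked.

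Fix an integer $q>k^5/\delta$. For an internal edge $e$, let $G$ be a matrix with entries in $\{0,1/q,\dots,1\}$ that is entrywise within $1/q$ of $P_{i'j'}$. Such a matrix exists, since $P_{i'j'}$ has entries in $[0,1]$. Define $E$ by $G=(U'_{i'})^TD'EU'_{j'}$. The cofactors of a stochastic matrix $U$ have absolute value at most $1$, so $\|U^{-1}\|\le k/|\det U|$. Also $\|(D')^{-1}\|\le1/\det D'$. Hence
$$\|E-I\|\le\frac{k^2}{|\det P_{i'j'}|}\,\|G-P_{i'j'}\|\le\frac{k^3}{\delta q}<\frac1{k^2}.$$
By \eqref{eq:kron}, the polynomial
\begin{equation}\label{eq:G}
\det\big(\Flat_{ii'|jj'}(P)+t\,P_{ij}\otimes G\big)
\end{equation}
is a nonzero multiple of $\det(\Lambda+t\,I\otimes E)$. By Lemma \ref{lem:pert} it is coherent exactly when $C_e$ is nonnegative.

So we require that one of the finitely many matrices $G$ be entrywise within $1/q$ of $P_{i'j'}$ and make \eqref{eq:G} coherent. The matrix in \eqref{eq:G} is linear in $P$, so this condition has degree at most $k^2$.
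\qquad\end{proof}

\smallskip
To illustrate Theorem \ref{thm:main}, take $k=3$ and the tree $12|34$. On each pendant edge use the matrix with diagonal entries $1/2$ and off-diagonal entries $1/4$. On the internal edge let
$$C_e=\frac1{18}\begin{pmatrix}4-c&2&c\\2&2&2\\c&2&4-c\end{pmatrix},\qquad c\ne2.$$
This matrix has rank $2$, so the resulting distributions are outside the scope of \cite[Theorem 5.7]{ART}. The parameters are regular, and $F_e$ is a nonzero multiple of $(t+1)^5(t+2-c/2)^2(t+c/2)^2$. Thus $P\in\M_T$ exactly when $0\le c\le4$. For $c=-1$, all entries of $P$ are positive and all three-leaf marginals arise from stochastic parameters. The product then begins
$$\tfrac{25}{16}+\tfrac{45}{16}\,t-\tfrac{63}{8}\,t^2+\cdots,$$
so its third coefficient excludes $P$ from the model.

\section{Lower bounds for semialgebraic descriptions}\label{sec:low}

In this section $n\ge4$. The degree bounds come from label swapping: a polynomial that vanishes whenever one entry of $C_e$ is zero must do so for all $k^2$ entries. We begin with a standard fact about boundaries.

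\begin{lemma}\label{lem:facet}
Let $\Psi$ be a polynomial map from a real affine space to the distributions, and let $\ell$ be a nonconstant affine function on that space. Suppose that, on some open set $O$ meeting $\{\ell=0\}$, we have $\Psi\in\mathcal S$ where $\ell>0$ and $\Psi\notin\mathcal S$ where $\ell<0$. Then every description of $\mathcal S$ contains a polynomial $g$ such that $g\circ\Psi$ is nonzero and divisible by $\ell$.
\end{lemma}

\begin{proof}
Otherwise there is a point of $O\cap\{\ell=0\}$ at which none of the nonzero polynomials $g\circ\Psi$ vanishes. All signs are constant near that point, and hence so is membership in $\mathcal S$.
\qquad\end{proof}

\smallskip
Let $\theta_0$ consist of the uniform root distribution and identity matrices on all edges.

\begin{theorem}\label{thm:low1}
Suppose $\mathcal S\subseteq\M_T$ contains the images of all positive parameters in some neighborhood of $\theta_0$. Then every description of $\mathcal S$ has degree at least $k^2$ and size at least $(2n-3)(k^2-k)$.
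\end{theorem}

This applies to $\Mns$. It also applies to $\M_T^\delta$ when $\delta<k^{-k}$, since $\det P_{ij}=k^{-k}$ at $\theta_0$.

\begin{proof}
Fix an internal edge $e=(v,w)$. As coordinates use $C=C_e$, whose entries sum to $1$, and the matrices on all other edges, directed away from $e$. Formula \eqref{eq:edge} defines a polynomial map $\Psi$ that is linear in $C$.

Choose a point near $\theta_0$ with $C(1,2)=0$ and all other entries positive. Nearby parameters are regular, so by Corollary \ref{cor:out} we may apply Lemma \ref{lem:facet} with $\ell=C(1,2)$. Let $g$ be the polynomial it gives. Relabeling the states at $v$ and at $w$ permutes the rows and columns of $C$ independently, along with the rows of the adjacent matrices, and leaves $\Psi$ unchanged. Hence $g\circ\Psi$ is divisible by each of the $k^2$ entries of $C$. These are pairwise nonproportional affine functions, so $\deg g\ge k^2$.

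For the size we use the sign-counting argument familiar from fans in real algebraic geometry \cite{ABR96}. Let $g_1,\dots,g_s$ be the polynomials of the description that are not invariants. Let $x_1,\dots,x_m$ be the off-diagonal entries of all the $M_e$, so that $m=(2n-3)(k^2-k)$. Fix $\bpi$ near the uniform distribution such that each $g_h\circ\psi_T$ is a nonzero polynomial in $x$.

Choose positive reals $\omega_1,\dots,\omega_m$ that are linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^m$ set $x_i=\sigma_i\varepsilon^{\omega_i}$. Each $g_h\circ\psi_T$ has a unique term $c_hx^{\nu_h}$ of least order in $\varepsilon$, so for small $\varepsilon>0$ its sign is that of $c_h\sigma^{\nu_h}$. If $s<m$, the homomorphism $\sigma\mapsto(\sigma^{\nu_1},\dots,\sigma^{\nu_s})$ has some $\sigma\ne\ones$ in its kernel. The description then takes the same value at the distributions given by $\sigma$ and by $\ones$. The second lies in $\mathcal S$, while the first is outside $\M_T$ by Corollary \ref{cor:out}. Thus $s\ge m$.
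\qquad\end{proof}

\smallskip
When a matrix of rank $2$ is allowed, the boundary polynomial must also vanish to high order wherever two of its rows coincide.

\begin{theorem}\label{thm:low2}
Suppose $\mathcal S\subseteq\M_T$ contains the images of all positive regular parameters. Then every description of $\mathcal S$ has degree at least $k^2(k-1)$.
\end{theorem}

\begin{proof}
Choose a node $v$ adjacent to two leaves. Its third edge $e=(v,w)$ is internal. Fix two distinct positive probability vectors $\mathbf q,\mathbf q'\in\R^k$. In the coordinates of the previous proof, let the first pendant matrix at $v$ have rows $u_a$, and restrict the second to have rows $y_a\mathbf q+z_a\mathbf q'$ with $y_a+z_a=1$. Then
\begin{equation}\label{eq:Psi}
\Psi=\sum_{a,b}C(a,b)\;u_a\otimes(y_a\mathbf q+z_a\mathbf q')\otimes\rho_b ,
\end{equation}
where $\rho_b=\alpha'_b\otimes\beta'_b$ is polynomial in the remaining matrices, which are left free.

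Choose a point with $C(1,2)=0$, all other entries positive, and the $z_a$ distinct, such that $C$ and all the unrestricted matrices are invertible. Nearby parameters are regular. By Corollary \ref{cor:out} and Lemma \ref{lem:facet}, the description contains a polynomial $g$, of degree $d$ say, such that $g\circ\Psi$ is nonzero and divisible by $C(1,2)$. The restricted family is preserved by relabeling at $v$ and $w$, so $g\circ\Psi$ is divisible by every $C(a,b)$.

Homogenize $g$ to a form $\hat g$ of degree $d$, using the sum of the entries of $P$. Drop the sum conditions on $C$, the $u_a$, and the $(y_a,z_a)$ in \eqref{eq:Psi}, and put $\Phi=\hat g\circ\Psi$. This polynomial is nonzero, and it is homogeneous of degree $d$ in the $2k$ variables $y_a,z_a$. Restoring the sum conditions at a general point of $\{C(a,b)=0\}$ only rescales $\Psi$ and the rows of $C$. So $\Phi$ vanishes on each of these hyperplanes.

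We claim that $(y_2z_1-y_1z_2)^k$ divides $\Phi$. First set $y_1=y_2=1$ and $z_1=z_2+\varepsilon$. Then
$$\Psi=\Psi_0+\varepsilon\Psi_1,\qquad \Psi_1=u_1\otimes\mathbf q'\otimes\sum_bC(1,b)\rho_b ,$$
where $\Psi_0$ does not involve $\varepsilon$. Write $\Phi=\sum_h\varepsilon^h\Phi_h$. Each $\Phi_h$ vanishes whenever some $C(1,b)=0$. By Taylor's formula, $\Phi_h$ is a polynomial in the entries of $\Psi_0$ and $\Psi_1$ that is homogeneous of degree $h$ in those of $\Psi_1$.

Now substitute
$$C(1,b)\mapsto C(1,b)+s\,C(2,b)\quad(b\in[k]),\qquad u_2\mapsto u_2-s\,u_1 .$$
The terms $a=1$ and $a=2$ of $\Psi_0$ have the same middle factor, so $\Psi_0$ is unchanged. The tensor $\Psi_1$ is affine in $s$. Thus $\Phi_h$ becomes a polynomial in $s$ of degree at most $h$. For general $C$ it has the $k$ distinct roots $-C(1,b)/C(2,b)$. If $h<k$ it is therefore zero, and taking $s=0$ gives $\Phi_h=0$. So $(z_1-z_2)^k$ divides $\Phi$ when $y_1=y_2=1$.

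In general, dividing $(y_a,z_a)$ by $y_a$ and multiplying $u_a$ by $y_a$ leaves $\Phi$ unchanged. Hence $(z_1/y_1-z_2/y_2)^k$ divides $\Phi$ once $y_1$ and $y_2$ are inverted. The claim follows, since $y_2z_1-y_1z_2$ is irreducible and does not divide $y_1y_2$.

By relabeling at $v$, the same holds for all $\binom k2$ pairs of states. These quadratic factors are pairwise coprime, so $d\ge2k\binom k2=k^2(k-1)$.
\qquad\end{proof}

\smallskip
Theorems \ref{thm:main} and \ref{thm:low2} show that the least degree of a description of $\Mreg$ is $k^3+O(k^2)$, uniformly over binary trees with at least four leaves. Theorems \ref{thm:delta} and \ref{thm:low1} show that it is exactly $k^2$ for $\M_T^\delta$ when $0<\delta<k^{-k}$. The number of polynomials used in Theorem \ref{thm:delta} grows as $\delta\to0$, however. For $\Mns$ itself, we do not know where between $k^2$ and $2k^2$ the least degree lies.

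\end{document}
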